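# A short proof of Hirai's theorem on node-capacitated multiflows with tree-distance weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai proved that, in an undirected network with integral node- and edge-capacities, the maximum multiflow problem weighted by distances between subtrees of a tree is dual to a subtree location problem, and has a half-integral optimal solution. We give a short proof of this theorem that uses only LP-duality and elementary geometry of trees. The main point is that half-integrality can be deduced from duality. With even costs, the min-max formula makes the optimal value an integer, and, for a suitable optimal multiflow, twice the flow through a node or an edge is the difference of two such values. No integrality theorem for matchings or flows is needed.

## 1 Introduction

Let $(V,E)$ be a finite simple undirected graph with a set $S\subseteq V$ of *terminals* and with capacities $b:V\to\mathbf Z_+$ and $c:E\to\mathbf Z_+$. We call $(V,E,S,b,c)$ a *network*. An *$S$-path* is a simple path whose ends are two different terminals; it may pass through other terminals. A *multiflow* $f$ gives each $S$-path $P$ a value $f(P)\ge 0$ so that the *load*
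$$\hat f(u):=\sum\{f(P)\mid P\text{ contains }u\}\qquad(u\in V\cup E)$$
is at most $b$ on nodes and at most $c$ on edges. It is *half-integral* if $2f$ is integer-valued. Given a weight $\mu:\binom S2\to\mathbf Q_+$, write $\mu(P):=\mu(s,t)$ for a path $P$ with ends $s,t$. The maximum multiflow problem is:

$$\text{Maximize }\ \mathrm{val}(\mu,f):=\sum_P\mu(P)f(P)\ \text{ over all multiflows } f.\tag{1.1}$$

**Example 1.** For $\mu\equiv1$, this is the *free multiflow* problem. Half-integral optimal solutions exist by Lovász [11] and Cherkassky [3] for edge-capacities, and by Pap [12, 13] for node-capacities. Integral ones need not exist: in a triangle of terminals with unit capacities, the optimal value is $3/2$.

The weight $\mu$ is a *tree distance realized by* $(\Gamma,\{R_s\}_{s\in S};\gamma)$ if $\Gamma$ is a finite tree, the $R_s$ are subtrees of $\Gamma$, $\gamma$ is a positive rational, and
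$$\mu(s,t)=\gamma\, d(R_s,R_t)\qquad(s,t\in S,\ s\ne t).$$
Here a subtree is a nonempty connected set of vertices, and $d$ is the distance in $\Gamma$ with unit edge-lengths. Example 1 is the case where the $R_s$ are the leaves of a star and $\gamma=1/2$. To a realization one associates the following location problem:

$$\begin{aligned}
\text{Min.}\quad&\gamma\sum_{x\in V}b(x)\,\mathrm{diam}\,F(x)+\gamma\sum_{xy\in E}c(xy)\,d(F(x),F(y))\\
\text{s.t.}\quad&F(x)\text{ is a subtree of }\Gamma\quad(x\in V),\\
&F(s)\cap R_s\neq\emptyset\quad(s\in S).
\end{aligned}\tag{1.2}$$

Our purpose is to give a short proof of the main theorem of [5].

**Theorem 1.1** (Hirai [5]). *Let $(V,E,S,b,c)$ be a network, and let $\mu$ be a tree distance realized by $(\Gamma,\{R_s\}_{s\in S};\gamma)$. Then (1.1) and (1.2) have the same optimal value, and (1.1) has a half-integral optimal solution.*

The proof in [5] is the only one we know in this generality. It treats the two assertions by separate integrality arguments. For the duality, it expands nodes into cliques, embeds an optimal dual solution into the tree, and rounds it, controlling diameters by a case analysis. For the half-integrality, it describes the optimal edge loads by a polyhedron. Following Pap [13], it lifts the extreme points of this polyhedron to those of a fractional $b$-matching polyhedron, and then it extracts paths greedily. Proofs of special cases also rest on a separate integrality theory. Babenko and Karzanov [2] use integer bidirected flows for minimum cost free multiflows, and the algorithms of Hirai [6] and Hirai and Ikeda [7] use submodular flows.

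Our proof is simpler in three places.

1. *The second integrality argument is removed.* Half-integrality of the loads follows from the min-max formula by subtracting two optimal values (Lemma 4.2).
2. *The case analysis for diameters* is replaced by one application of the four-point inequality (Lemma 3.3).
3. *The greedy extraction of paths* is replaced by pairing edges, independently at each node (Lemma 4.3).

We also treat nodes and edges together, so the clique expansion is not needed.

Several ingredients are borrowed, and are proved here in the form we need. The embedding is the Helly argument of [5], which goes back to Aronszajn and Panitchpakdi [1]. The rounding map is a continuous form of the one in [5], where it is traced to Karzanov [10]. Versions of the min-max formula with even costs appear in [5, Remark 4.7] and [6, Theorem 3.1]. Making costs positive, so that optimal paths can be recognized locally, is an idea of Karzanov [9] that is also used in [2, 5]. Deducing the integrality of a vertex from that of optimal values is the classical argument of Hoffman [8] and Edmonds and Giles [4]. The closest use of perturbed optimal values that we know is [2, Lemma 4.2], where they serve to compute loads already known to be half-integral. Here they prove the half-integrality.

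Section 2 collects standard facts. Section 3 proves the min-max formula, allowing even costs. Section 4 deduces the half-integrality, allowing arbitrary nonnegative costs, and Section 5 contains two remarks. We do not reprove the algorithmic results of [5] or its theorem on unbounded fractionality.

**Notation.** Dividing $\mu$ and any costs by $\gamma$, we assume $\gamma=1$ from now on. Let $U:=V\cup E$, and let $\kappa:U\to\mathbf Z_+$ be equal to $b$ on $V$ and to $c$ on $E$. For $g,h\in\mathbf R^U$, put $\langle g,h\rangle:=\sum_{u\in U}g(u)h(u)$, and let $g(P)$ be the sum of $g$ over all nodes and edges of a path $P$. The unit vector of $u\in U$ is $\chi_u$. A *path of* a multiflow $f$ is an $S$-path $P$ with $f(P)>0$.

## 2 Preliminaries

**LP-duality.** For a *cost* $a:U\to\mathbf R_+$, define
$$\nu(\mu,a):=\max\{\mathrm{val}(\mu,f)-\langle a,\hat f\rangle\mid f\text{ is a multiflow}\}.\tag{2.1}$$
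A *cover* is a function $\ell:U\to\mathbf R_+$ with $\ell(P)\ge\mu(P)$ for every $S$-path $P$. If equality holds, $P$ is *$\ell$-tight*. Writing the dual variable of the capacity constraints as $\ell-a$, LP-duality gives
$$\nu(\mu,a)=\min\{\langle\kappa,\ell-a\rangle\mid \ell\text{ is a cover},\ \ell\ge a\}.\tag{2.2}$$
If $f$ and $\ell$ are optimal, then every path of $f$ is $\ell$-tight by complementary slackness.

**Metric-trees.** Let $T$ be the metric space obtained from $\Gamma$ by regarding each edge as a segment of length one. Its metric is also denoted by $d$, and $[p,q]$ is the unique arc from $p$ to $q$. A *subtree of $T$* is a nonempty closed connected subset. Let $\bar R_s$ be the subtree of $T$ spanned by $R_s$, so that $\mu(s,t)=d(\bar R_s,\bar R_t)$. For a subtree $X$ and $r\ge0$, the set $B(X,r):=\{p\in T\mid d(p,X)\le r\}$ is a subtree; we put $B(X,\infty):=T$.

The components of $T\setminus\{p\}$ are the *directions* at $p$. A sequence $p_0,\dots,p_k$ of points, with consecutive terms distinct, is *straight* if $p_{i-1}$ and $p_{i+1}$ lie in different directions at $p_i$ for $0<i<k$. Its *length* is $\sum_i d(p_{i-1},p_i)$. We use four standard properties of trees.

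- **(T1)** $d(B(X,r),B(Y,r'))=\max\{0,\,d(X,Y)-r-r'\}$ for subtrees $X,Y$.
- **(T2)** *Helly property.* Finitely many pairwise intersecting subtrees have a common point.
- **(T3)** *Four-point inequality.* $d(p,q)+d(v,w)\le\max\{d(v,p)+d(w,q),\ d(v,q)+d(w,p)\}$.
- **(T4)** A sequence $p_0,\dots,p_k$ with consecutive terms distinct is straight if and only if its length is $d(p_0,p_k)$. In that case all its terms are distinct.

Property (T4) extends from points to subtrees.

**Lemma 2.1.** *Let $X,Y$ be subtrees of $T$, and let $p_0,\dots,p_k$ $(k\ge1)$ have consecutive terms distinct. Suppose that $p_0$ is the point of $X$ nearest to $p_1$, and $p_k$ is the point of $Y$ nearest to $p_{k-1}$. Then the sequence is straight if and only if its length is $d(X,Y)$.*

*Proof.* The length is at least $d(p_0,p_k)\ge d(X,Y)$, so the "if" part follows from (T4). Conversely, suppose that the sequence is straight. No point of $X$ lies in the direction of $p_1$ at $p_0$, since otherwise $X$ would contain a point nearer to $p_1$. Hence the sequence stays straight when any point of $X\setminus\{p_0\}$ is put in front, and likewise when any point of $Y\setminus\{p_k\}$ is appended. By (T4), $d(X,Y)$ is at least the length of the original sequence. □

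## 3 Duality with even costs

For $F$ feasible to (1.2), define $\ell_F:U\to\mathbf Z_+$ by
$$\ell_F(x):=\mathrm{diam}\,F(x)\quad(x\in V),\qquad \ell_F(xy):=d(F(x),F(y))\quad(xy\in E).$$
This section proves the following formula. Its case $a=0$ is the first assertion of Theorem 1.1.

**Proposition 3.1.** *Suppose that $\mu$ is realized by $(\Gamma,\{R_s\}_{s\in S};1)$, and let $a:U\to2\mathbf Z_+$. Then*
$$\nu(\mu,a)=\min_F\ \sum_{u\in U}\kappa(u)\max\{0,\ \ell_F(u)-a(u)\},\tag{3.1}$$
*where $F$ ranges over the feasible solutions of (1.2). In particular, $\nu(\mu,a)$ is an integer.*

### 3.1 Embedding a cover

For a cover $\ell$ and an edge $xy\in E$, put $\bar\ell(xy):=\ell(x)/2+\ell(xy)+\ell(y)/2$.

**Lemma 3.2.** *For every cover $\ell$, there are points $p_x\in T$ $(x\in V)$ such that*
$$d(p_x,p_y)\le\bar\ell(xy)\quad(xy\in E),\qquad d(p_s,\bar R_s)\le\ell(s)/2\quad(s\in S).$$

*Proof.* Let $D$ be the shortest path distance in $(V,E)$ for the edge-lengths $\bar\ell$, with value $\infty$ between different components. Put $X_s:=B(\bar R_s,\ell(s)/2)$ for $s\in S$, and $X_x:=T$ for $x\notin S$. Since $\ell$ is a cover, $\ell(s)/2+D(s,t)+\ell(t)/2\ge d(\bar R_s,\bar R_t)$ for distinct terminals $s,t$. So (T1) gives
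$$d(X_y,X_z)\le D(y,z)\qquad(y,z\in V).\tag{3.2}$$
Fix a node $x$. The subtrees $B(X_y,D(x,y))$ $(y\in V)$ intersect pairwise, by (3.2), the triangle inequality for $D$, and (T1). By (T2) they have a common point $p_x$, and $p_x\in X_x$ (take $y=x$). Replacing $X_x$ by $\{p_x\}$ preserves (3.2). Do this for each node in turn. □

### 3.2 Random rounding

Color the vertices of $\Gamma$ black and white so that adjacent vertices have different colors. Choose $\theta\in(0,1)$ uniformly at random. Let $\varphi:T\to V\Gamma$ fix the vertices, and send a point inside an edge to the black end if it is within distance $\theta$ of that end, and to the white end otherwise.

Parametrize any path of $\Gamma$ by arc length, with the black vertices at even integers. Along this path $\varphi$ becomes a function $\rho:\mathbf R\to\mathbf Z$ that does not depend on the path: $\rho(t)$ is the nearest even integer if that is within $\theta$ of $t$, and is the nearest odd integer otherwise. Clearly
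$$\rho\text{ is nondecreasing},\qquad\rho(t+2)=\rho(t)+2,\qquad\mathbf E\,\rho(t)=t.\tag{3.3}$$
As $\rho$ is nondecreasing and fixes the integers, $\varphi$ maps $[p,q]$ onto the vertex set of the path from $\varphi p$ to $\varphi q$. Thus it maps subtrees of $T$ onto subtrees of $\Gamma$. Also $\varphi(\bar R_s)=R_s$.

**Lemma 3.3.**

(1) *For $p,q\in T$ and $k\in2\mathbf Z_+$, we have $\mathbf E\max\{d(\varphi p,\varphi q),k\}=\max\{d(p,q),k\}$.*

(2) *If $X\subseteq T$ and $p,q\in X$ satisfy $d(p,q)=\mathrm{diam}\,X$, then $d(\varphi p,\varphi q)=\mathrm{diam}\,\varphi(X)$ for every $\theta$.*

*Proof.* Extend $[p,q]$ to a path $[v,w]$ between vertices of $\Gamma$, with $v,p,q,w$ in this order (coincidences are allowed). Since $\rho$ is nondecreasing, $v,\varphi p,\varphi q,w$ also lie in this order.

(1) Let $t\le t'$ be the parameters of $p,q$ on this path. By (3.3), $d(\varphi p,\varphi q)=\rho(t')-\rho(t)$ has mean $t'-t=d(p,q)$. Since $\rho(t+k)=\rho(t)+k$, it is always at most $k$ if $t'\le t+k$, and always at least $k$ if $t'\ge t+k$. The claim follows.

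(2) The same $\rho$ describes $\varphi$ on all paths starting at $v$. Hence $d(v,\varphi r)$ is a nondecreasing function of $d(v,r)$ for $r\in T$. For $r\in X$ we have $d(v,r)\le d(v,p)+d(p,q)=d(v,q)$, and therefore $d(v,\varphi r)\le d(v,\varphi q)$. Symmetrically, $d(w,\varphi r)\le d(w,\varphi p)$. So for all $r,r'\in X$, (T3) gives
$$d(\varphi r,\varphi r')\le d(v,\varphi q)+d(w,\varphi p)-d(v,w)=d(\varphi p,\varphi q).\qquad\square$$

*Proof of Proposition 3.1.* Let $F$ be feasible, and let $P=(x_0,\dots,x_k)$ be an $S$-path. One can walk from $R_{x_0}$ to $R_{x_k}$ through $F(x_0),\dots,F(x_k)$, using at most $\mathrm{diam}\,F(x_i)$ steps inside $F(x_i)$ and $d(F(x_i),F(x_{i+1}))$ steps to reach the next subtree. Hence $\ell_F$ is a cover. Substituting $\max\{\ell_F,a\}$ into (2.2) proves "$\le$" in (3.1).

For "$\ge$", let $\ell$ be optimal in (2.2), and take points $p_x$ from Lemma 3.2. Put
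$$X_x:=B(p_x,\ell(x)/2),\qquad F(x):=\varphi(X_x)\qquad(x\in V).$$
Since $X_s$ meets $\bar R_s$, the map $F$ is feasible for every $\theta$. To each $u\in U$ assign a pair of points $p,q$, independent of $\theta$: a farthest pair in $X_x$ if $u=x$ is a node, and a nearest pair in $X_x\times X_y$ if $u=xy$ is an edge. In both cases
$$d(p,q)\le\ell(u)\qquad\text{and}\qquad\ell_F(u)\le d(\varphi p,\varphi q).$$
For a node, the first inequality is clear and the second is Lemma 3.3 (2). For an edge, the first follows from (T1) and the second is clear. By Lemma 3.3 (1) and $\ell\ge a$,
$$\mathbf E\max\{\ell_F(u),a(u)\}\le\max\{d(p,q),a(u)\}\le\ell(u).$$
Thus the sum in (3.1) has mean at most $\langle\kappa,\ell-a\rangle=\nu(\mu,a)$, and so it is at most $\nu(\mu,a)$ for some $\theta$. □

## 4 Half-integral multiflows from duality

We prove the second assertion of Theorem 1.1 in its minimum cost form, which is [5, Theorem 4.1] for rational node-costs. Theorem 1.1 needs only the case $a_0=0$.

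**Theorem 4.1.** *Let $\mu$ be a tree distance. For every network and every cost $a_0:U\to\mathbf R_+$, the maximum $\nu(\mu,a_0)$ is attained by a half-integral multiflow.*

We first make the loads half-integral, and then the path values.

**Lemma 4.2.** *There are a strictly positive cost $a$ and a multiflow $f$, optimal in (2.1) for both $a_0$ and $a$, such that $2\hat f$ is integer-valued.*

*Proof.* The pairs $(\mathrm{val}(\mu,f),\hat f)$, over all multiflows $f$, form a polytope in $\mathbf R\times\mathbf R^U$. The value $\nu(\mu,a)$ is the maximum of $t-\langle a,y\rangle$ over its finitely many vertices $(t,y)$. If $a$ is close enough to $a_0$, then every vertex optimal for $a$ is optimal for $a_0$. The costs for which two given vertices tie lie in a hyperplane. So we can choose such an $a$, strictly positive and rational, for which the optimal vertex $(\mathrm{val}(\mu,f),\hat f)$ is unique.

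Take a positive integer $N$ such that $Na$ is even-valued, and so large that this vertex is also optimal for all the costs $a+(2/N)\chi_u$ $(u\in U)$. Then
$$2\hat f(u)=\nu(N\mu,\,Na)-\nu(N\mu,\,Na+2\chi_u)\qquad(u\in U).$$
Subdividing each edge of $\Gamma$ into $N$ edges realizes $N\mu$ with $\gamma=1$. By Proposition 3.1, both terms on the right are integers. □

**Lemma 4.3.** *Let $\ell$ be a strictly positive cover, and let $f$ be a multiflow whose paths are $\ell$-tight and for which $2\hat f$ is integer-valued. Then there is a half-integral multiflow $g$ whose paths are $\ell$-tight and for which $\hat g=\hat f$.*

*Proof.* Take points $p_x$ from Lemma 3.2. Attach to each terminal $s$ a new node $s'$ by an edge $ss'$. Put $\bar\ell(ss'):=\ell(s)/2$, and let $p_{s'}$ be the point of $\bar R_s$ nearest to $p_s$. Then $d(p_x,p_y)\le\bar\ell(xy)$ for all edges, old and new. Prolong every $S$-path by the new edges at its two ends. The loads of the edges at a node $x\in V$ now sum to $2\hat f(x)$, so the new edges also have half-integral loads.

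For a path $P$ of $f$ with ends $s,t$, summing over the edges $xy$ of its prolongation gives
$$d(\bar R_s,\bar R_t)\le\sum d(p_x,p_y)\le\sum\bar\ell(xy)=\ell(P)=d(\bar R_s,\bar R_t).$$
Hence
$$d(p_x,p_y)=\bar\ell(xy)>0\quad\text{for every edge }xy\text{ of positive load},\tag{4.1}$$
and, by Lemma 2.1, $x\mapsto p_x$ maps each prolonged path of $f$ to a straight sequence.

Replace each edge $e$ by $2\hat f(e)$ parallel copies. A node $x\in V$ then meets $2m$ copies, where $m:=2\hat f(x)$ is an integer. Classify the copies $xy$ by the direction of $p_y$ at $p_x$. By straightness, a prolonged path of $f$ through $x$ uses each direction at most once, so each class has at most $m$ copies. List the $2m$ copies class by class, and pair the $i$-th with the $(i+m)$-th for $i=1,\dots,m$. Paired copies then belong to different classes.

These pairings link the copies into trails, each of which is closed or has both ends at new nodes. The image of each trail is straight, so its points are distinct by (T4). Hence no trail is closed or repeats a node, and each is the prolongation of an $S$-path $P$. By (4.1) its image has length $\ell(P)$, and by Lemma 2.1 this length is $\mu(P)$. So $P$ is $\ell$-tight.

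Let each trail contribute $1/2$ to the value $g(P)$ of its $S$-path. Every $u\in U$ is used by exactly $2\hat f(u)$ trails. Thus $\hat g=\hat f$, and in particular $g$ is a multiflow. □

*Proof of Theorem 4.1.* Take $a$ and $f$ from Lemma 4.2, and let $\ell\ge a$ be optimal in (2.2). Then $\ell$ is strictly positive and the paths of $f$ are $\ell$-tight. Let $g$ be given by Lemma 4.3. Since both multiflows use only $\ell$-tight paths,
$$\mathrm{val}(\mu,g)=\langle\ell,\hat g\rangle=\langle\ell,\hat f\rangle=\mathrm{val}(\mu,f).$$
So $g$ has the same value and loads as $f$, and is optimal for $a_0$. □

This completes the proof of Theorem 1.1.

## 5 Concluding remarks

**The origin of the factor two.** The denominator $2$ in Theorem 1.1 is the period in $\rho(t+2)=\rho(t)+2$. The alternating colors make the rounding look the same in all directions from a vertex, which is what Lemma 3.3 (2) needs. The price is that the costs in Proposition 3.1 must be even, and this cannot be avoided. In the triangle of Example 1, take $\mu\equiv2$, which is realized by a star with $\gamma=1$. A unit cost on one edge gives $\nu(\mu,a)=5/2$.

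**Weights realized by a path.** If $\Gamma$ is a path, we may identify $T$ with an interval and round by $\varphi(t):=\lfloor t+\theta\rfloor$ instead. This map has period one and is monotone, so Lemma 3.3 holds for every $k\in\mathbf Z_+$, and Proposition 3.1 holds for every nonnegative integral cost. The proof of Lemma 4.2, with $\chi_u$ in place of $2\chi_u$, then gives integral loads. The proof of Lemma 4.3, with $\hat f(e)$ copies of each edge, gives an integral optimal multiflow. This recovers [5, Corollary 4.8].
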